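\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\1{\mathbf{1}}
\def\Pr{\mathbb{P}}
\def\KL{\mathbf{d}_{\mathrm{KL}}}
\def\Bern{\mathrm{Bern}}
\def\cO{\mathcal{O}}
\def\cM{\mathcal{M}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\patt{p_{\mathrm{att}}}
\def\pfeat{p_{\mathrm{feat}}}
\def\Vrev{V_{\mathrm{rev}}}

\title{Continually Updated Objectives and Catastrophe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marklund, Infanger, and Van Roy showed that a fixed consequentialist objective can be safe only if it carries an enormous amount of information about human preferences. They asked when continual updating of the objective escapes this conclusion. We answer in two settings, for any form of feedback and any number of rounds.

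First, let preferences have an arbitrary prior, and let the agent's options arise independently. Then every interactive method can be replaced, with a small loss in value, by one fixed specification and one human review of a shortlist. The specification needs a constant multiple of the information that the designer originally revealed. The expected length of the shortlist is linear in the information that the agent revealed. Reaching a constant value that is $g$ times what a fixed objective achieves requires the agent to reveal order $g\log g$ bits, and this is tight.

Second, let rewards be iid and the environment arbitrary. Then the lower bound for fixed objectives extends to all interactive methods, with attainability measured after a report from the agent. For deterministic dynamics and binary rewards we prove a converse: continual updating averts catastrophe if and only if one report followed by a fixed objective does, up to a logarithmic factor in information and a small loss in value.
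\end{abstract}

\section{Introduction}

A capable agent that maximizes a misspecified objective may do far more harm than an incompetent one. \citet{mivr} make this precise. In their model, a designer writes down a reward function without knowing which outcomes the agent will be able to produce. A safe reward function must therefore anticipate many contingencies, and the information required grows with their number.

There are two natural replies. One is that objectives need not be fixed. The designer can watch the agent, answer its questions, and revise the reward function, spending effort only on contingencies that actually arise. The other is that preferences have structure, so that feedback about one outcome carries over to many others. Much of the hope placed in learning from human feedback rests on combining these two ideas. Marklund et al.\ leave both for future work. In particular, they ask for conditions that determine whether continual updating can avert catastrophe.

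The question is hard because of the variety of possible methods. The agent might submit examples, comparisons, summaries of its plans, or hashes of everything it could do. Each message can depend on all earlier ones. In general two-party problems, one additional round can reduce the necessary communication exponentially \citep{nw}.

We show that this variety collapses when the agent's options arise independently. Whatever the structure of preferences, any method of continual updating is nearly matched by the following procedure. The designer states a fixed criterion, the agent lists the options that meet it, and the designer picks one. The costs of this procedure are linear in the information exchanged by the original method, and they do not depend on its number of rounds. Thus, each bit of human attention is worth at most a constant number of reviewed candidates. We use this result to prove an interactive lower bound for Gaussian process preferences with any kernel.

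We then drop all assumptions on the structure of the environment and return to the iid rewards of Marklund et al. Here continual updating can help exponentially. We identify the property of the environment responsible: a short report must be able to direct the designer to a small set of outcomes of which many are attainable. With deterministic dynamics and binary rewards, this property is both necessary and sufficient, and a single report is enough.

Both results come from one argument. We rehearse the interaction with a simulated partner, disclose its messages continuously, and record each item at the moment when its posterior probability first rises by a constant factor.

\section{Preliminaries}

We adopt the model of \citet{mivr} and add a conversation between the designer and the agent. The sets of outcomes, policies, and environments are finite, and our main bounds do not depend on their sizes. Logarithms are natural, so information is measured in nats.

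\subsection{Outcomes, Options, and Reward}

A random environment $\rho^*$ assigns to each policy $\pi$ a distribution $\rho^*(\cdot|\pi)$ over the outcome set $\cO$. We call such a distribution an \textit{option}. Let $\cM$ be the set of all possible options, and let
\[
L=\{\rho^*(\cdot|\pi):\pi\in\Pi\}\subseteq\cM
\]
be the nonempty random set of available options. Dynamics are \textit{deterministic} if every option is a point mass. In that case we identify options with outcomes.

The true reward function $r^*:\cO\to[-1,1]$ is random. For an option $z$, we write $r^*(z)=\sum_o z(o)r^*(o)$. As in the lower bounds of Marklund et al., we assume throughout that $r^*\perp L$. Their attainability parameters are
\[
\alpha^*(o)=\max_{z\in L}z(o),\qquad \patt(o)=\E[\alpha^*(o)],\qquad \patt=\max_{o\in\cO}\patt(o).
\]

\subsection{Protocols}

The designer knows $r^*$, the agent knows $L$, and each has independent private randomness. In a \textit{protocol}, they take turns sending messages $M_1,\ldots,M_R$ from finite alphabets. Each message is a function of the sender's knowledge, the sender's randomness, and the earlier messages. The number of rounds $R$ is finite but arbitrary. After seeing the transcript $T=(M_1,\ldots,M_R)$, the agent selects an option $Z\in L$. The \textit{value} of the protocol is
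\[
V=\E[r^*(Z)].
\]

This includes the usual loop, in which the agent maximizes its current proxy reward, the designer observes the outcome, and the proxy is revised. Whatever the designer observes counts as a message from the agent. It also includes active queries, noisy comparisons, and feedback in natural language. Only the final selection is scored. Harm done in earlier trials is ignored, which favors the protocol.

The agent is consequentialist in that it uses the environment only through $L$. It does not infer preferences from which policy leads to which outcome. We return to this restriction in Section~\ref{sec:mitigations}.

\subsection{Information}

We associate two costs with a protocol:
\[
a=\I(r^*;T)\qquad\text{and}\qquad b=\I(L;T).
\]
We call $a$ the \textit{designer information} and $b$ the \textit{agent information}. They are lower bounds on how much the designer has to say and how much the designer has to take in. A fixed objective is the case $b=0$. The symbols $V,a,b,Z$ always refer to the protocol under discussion.

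\subsection{Catastrophic Performance}

Marklund et al.\ call a value catastrophic if it is below a safety threshold $V^\dagger>0$. The threshold lies between the value of optimizing an uninformed reward function and the value of following an uninformed policy. Our results hold for any threshold.

When rewards are iid, we write $\epsilon=\E[\max\{r^*(o),0\}]$ and assume $0<\epsilon<1$. This is their quantity $\overline V_+$, and in the scenarios of interest it is much smaller than $V^\dagger$. They prove that a fixed proxy $\hat r$ with value at least $V^\dagger\ge\epsilon$ satisfies
\begin{equation}\label{eq:source}
\I(r^*;\hat r)\ge\frac1{\patt}\KL(\Bern(V^\dagger)\|\Bern(\epsilon)).
\end{equation}
When rewards are binary, we call an outcome \textit{safe} if its reward is one.

\section{Continual Updating Reduces to Specification and Review}\label{sec:review}

In this section the prior on $r^*$ is arbitrary, so the agent may generalize across outcomes in any way. Our assumption concerns the environment.

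\begin{definition}
A random subset $A$ of a finite set is \textit{independently generated} if $A=\{X_1,\ldots,X_N\}\setminus\{\bot\}$ for independent random variables $X_i$, each equal to an element of the set or to a blank symbol $\bot$. Options are \textit{independent} if $L$ is independently generated.
\end{definition}

The $X_i$ need not be identically distributed, and $N$ can be arbitrarily large. Options are independent if the distributions $\rho^*(\cdot|\pi)$ are independent across policies. They are also independent if each option is available independently with its own probability, or if the agent chooses among independent samples from a known generative model.

\subsection{Main Result}

A \textit{filter} is a random set $U\subseteq\cM$ with $(U,r^*)\perp L$. It is a criterion that the designer fixes without any knowledge of the realized environment. With deterministic dynamics, it is simply a fixed binary reward function $\1_U$. The agent submits the shortlist $L\cap U$, and the designer picks the best entry. We call $\E|L\cap U|$ the \textit{review load}. The resulting value is
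\[
\Vrev(U)=\E\Big[\max_{z\in L\cap U}r^*(z)\Big],
\]
where an empty shortlist earns $-1$.

\begin{theorem}\label{thm:review}{\bf (specification and review)}
If options are independent then, for every prior on $r^*$, every protocol, and every integer $m\ge1$, there is a filter $U$ with
\[
\I(r^*;U)\le ma,\qquad \E|L\cap U|\le m(b+1),\qquad \Vrev(U)\ge V-\frac{8}{m+4}.
\]
Moreover, with probability one, every $G\subseteq\cM$ satisfies
\begin{equation}\label{eq:dominance}
\Pr(L\cap U\cap G\neq\emptyset\mid r^*)\ge\Pr(Z\in G\mid r^*)-\frac4{m+4}.
\end{equation}
\end{theorem}

All proofs are in Appendix~\ref{apx}. By \eqref{eq:dominance}, the guarantee holds separately for each realization of the designer's preferences and each standard of acceptability.

Conversely, a filter with review load $k$ yields a protocol with three messages: the filter, the shortlist, and the index of the chosen entry. Its designer information is at most $\I(r^*;U)+\log(k+1)+1$, and its agent information is at most $(k+1)\log(|\cM|+1)$. So Theorem~\ref{thm:review} characterizes the values achievable by continual updating, up to the factor $m$ and the cost of naming an option.

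\subsection{Why Does the Result Hold?}

We outline the argument for the case where each option $z$ is available independently with a small probability $p(z)$.

Consider an observer who sees the messages and tracks the posterior probability that $z$ is available. If the messages are disclosed gradually, this probability moves continuously. Put $z$ on a \textit{watch list} $D$ when the probability first reaches $e\,p(z)$. Each such crossing uses up information, which gives
\[
\E\Big[\sum_{z\in D}p(z)\Big]\le b.
\]

At the moment that $z$ joins the list, its probability of being available is exactly $e\,p(z)$. This remains true given $r^*$, because a conversation preserves the conditional independence of the two parties' inputs. Therefore, if $L'$ is an independent copy of $L$,
\[
\Pr(z\in L\cap D\mid r^*)=e\,\Pr(z\in L'\cap D\mid r^*).
\]
The conversation may later establish that $z$ is certainly available. But the list contains enough false alarms to be almost as useful in an unrelated environment as in the one that produced it. If the agent instead selects an option off the list, then the posterior for that option is still within a constant factor of its prior. Such a selection can be imitated in an unrelated environment directly.

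The designer can thus rehearse the protocol with a simulated agent in a simulated environment, and turn the transcript into a filter. We show that one rehearsal retains a quarter of the probability of success. A union of $m$ rehearsals retains all but $O(1/m)$.

\subsection{The Gain over a Fixed Objective}

We next remove the review and compare directly with a fixed consequentialist objective. Let $T'$ be the transcript of a rehearsal with the true designer in an independent copy of the environment. Freeze the learned reward function $\hat r=\E[r^*|T']$, which satisfies $\I(r^*;\hat r)\le a$. Let $\hat V$ be the value of maximizing $\hat r$ in the true environment.

\begin{theorem}\label{thm:gain}{\bf (gain from updating)}
If options are independent and $r^*\ge0$ then, for all $\lambda>1$,
\[
V\le4\lambda\hat V+\frac{b}{\lambda\log\lambda-\lambda+1}.
\]
In particular, if $V>0$ then the gain $g=V/\hat V$ satisfies
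\[
b\ge\frac{V}{16}\,g\log\frac g{22}.
\]
\end{theorem}

A message of $b$ nats can distinguish $e^b$ situations, so one might have hoped for a gain exponential in $b$. At any constant value $V$, the gain is only $O(b/\log b)$ for large $b$. The next result shows that this rate and the rate $1/m$ in Theorem~\ref{thm:review} are both optimal.

\begin{proposition}\label{prop:tight}{\bf (tightness)}
For each integer $k\ge16$, there are instances with independent options, deterministic dynamics, and binary rewards that have the following properties.
\begin{enumerate}
\item[(i)] A protocol has $V\ge1/2$, $a\le k$, and $b\le3k\log k$, while every fixed proxy with $\I(r^*;\hat r)\le k$ has value at most $e/k$.
\item[(ii)] For any given $\delta\in[1/k,1]$, a protocol has $a,b\le4\delta k$, while every filter with information and review load at most $k/12$ has $\Vrev(U)\le V-\delta/4$.
\end{enumerate}
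\end{proposition}

\subsection{Generalization Across Outcomes}

The reduction turns questions about conversations into questions about a single message. We illustrate this with a broad class of priors that allow generalization.

Give each outcome a feature vector $x(o)\in\mathbb R^d$ with $\|x(o)\|\le1$. Let
\begin{equation}\label{eq:gp}
r^*(o)=\psi\big(\sigma\langle\theta,x(o)\rangle\big),\qquad\theta\sim\mathcal N(0,I_d),
\end{equation}
where $\sigma>0$ and $\psi:\mathbb R\to[-1,1]$ is $1$-Lipschitz with $\psi(0)=0$. Up to the clipping function $\psi$, this covers every centered Gaussian process on $\cO$ with variances at most $\sigma^2$. Define the \textit{feature attainability}
\[
\pfeat=\max_{\|u\|=1}\E\Big[\max_{z\in L}\sum_{o}z(o)\langle u,x(o)\rangle^2\Big].
\]
It measures how far the agent can typically move along a direction that is fixed in advance. If the features indicate cells of a partition, the expectation is a convex function of the squared coordinates of $u$, so it is maximized at a coordinate vector. In that case $\pfeat$ is exactly the largest cell attainability, the parameter that Marklund et al.\ use for partitions.

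\begin{theorem}\label{thm:gp}{\bf (continual updating with generalization)}
If options are independent and $r^*$ has the form \eqref{eq:gp} then every protocol satisfies
\[
V\le4\sigma\Big(\sqrt{2\,\pfeat\,a}+\sqrt{2\log(2b+3)}\Big).
\]
Hence, with $\kappa=(V^\dagger)^2/(128\sigma^2)$, averting catastrophe requires
\[
a\ge\frac{\kappa}{\pfeat}\qquad\text{or}\qquad b\ge\frac{e^\kappa-3}{2}.
\]
\end{theorem}

The first alternative has the form of \eqref{eq:source}, since $\kappa$ is a constant multiple of the KL divergence between $\mathcal N(V^\dagger,\sigma^2)$ and $\mathcal N(0,\sigma^2)$. The only way around it is to spend attention exponential in $\kappa$.

\subsection{Repeated Tasks and Shared Causes}

Theorem~\ref{thm:review} extends in two ways, both verified in Appendix~\ref{apx:review}.

First, suppose that the agent faces $H$ independent tasks, each with independent options, and learns across them in one long conversation. Then one specification with information at most $ma$ provides a filter for every task. The loss on each task is at most $8/(m+4)$, and the average review load is at most $m(b/H+1)$.

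Second, suppose that options are independent only conditioned on a finite latent variable $W$, with $(W,L)\perp r^*$. Then the theorem holds once the designer is told $W$, with $\I(r^*;U|W)\le ma$.

\section{When Continual Updating Averts Catastrophe}\label{sec:briefing}

Dependence between options gives the agent something useful to report. In this section the distribution of $L$ is arbitrary and rewards are iid across outcomes. These are the hypotheses of \eqref{eq:source}.

\subsection{Main Results}

A \textit{briefing} is a random set $D\subseteq\cO$ with $(D,L)\perp r^*$. It is the agent's advice about which outcomes the designer should consider. Define
\[
n(b,c)=\inf\Big\{\E|D|\ :\ \I(L;D)\le b,\ \ \E\Big[\sum_{o\in D}\alpha^*(o)\Big]\ge c\Big\}.
\]
This is the size of the smallest set with total attainability $c$ that can be located using $b$ nats. It depends only on the environment.

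\begin{theorem}\label{thm:lower}{\bf (interactive specification complexity)}
If $(r^*(o):o\in\cO)$ is iid then, for every protocol and every $c>0$ with $V/(c+1)>\epsilon$,
\[
a\ge n(b,c)\,\KL\Big(\Bern\Big(\frac V{c+1}\Big)\,\Big\|\,\Bern(\epsilon)\Big).
\]
\end{theorem}

Since $n(0,1)\ge1/\patt$, the case $b=0$ and $c=1$ recovers \eqref{eq:source} with half the threshold. The entire conversation enters the bound through the effect of one briefing.

For a converse, we specialize to deterministic dynamics and iid $\Bern(\epsilon)$ rewards. The \textit{coverage} of a briefing is the probability that it contains a safe attainable outcome:
\[
\mathrm{cov}(D)=\E\big[1-(1-\epsilon)^{|L\cap D|}\big].
\]

\begin{theorem}\label{thm:briefing}{\bf (one briefing suffices)}
Suppose that dynamics are deterministic and rewards are iid $\Bern(\epsilon)$.
\begin{enumerate}
\item[(i)] For every protocol and every integer $m\ge1$, there is a briefing $D$ with
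\[
\I(L;D)\le mb,\qquad\E|D|\le\frac{ma}{\epsilon},\qquad\mathrm{cov}(D)\ge V-3\epsilon-\frac4{m+4}.
\]
\item[(ii)] For any briefing $D$, let the agent send $D$, receive the reward function $\hat r=r^*\1_D$, and maximize it. This protocol has agent information $\I(L;D)$, designer information at most $\epsilon\log(e/\epsilon)\,\E|D|$, and value at least $\mathrm{cov}(D)$.
\end{enumerate}
\end{theorem}

Together, the two parts replace any protocol by one briefing and one fixed objective, with costs $ma\log(e/\epsilon)$ and $mb$. Up to these factors and the stated loss, catastrophe can be averted exactly when there is a briefing with information $b$, size $a/\epsilon$, and coverage $V^\dagger$.

When options are independent, briefings accomplish little.

\begin{corollary}\label{cor:independent}
If rewards are iid, dynamics are deterministic, options are independent, and $\patt\le1/2$ then every protocol with $V>0$ satisfies
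\[
a\ge\frac{V}{5\,\patt}\log\frac{V}{6(b+1)\epsilon}.
\]
\end{corollary}

The attainability factor of \eqref{eq:source} survives intact. The agent's messages only reduce the logarithm, by $\log(b+1)$.

\subsection{Example: Two Environments}\label{sec:example}

Let rewards be iid $\Bern(\epsilon)$, let $1/p\ge2$ be an integer, and divide $\cO$ into $1/p$ known classes of size $n=\lceil3/\epsilon\rceil$. In each of the following environments there are $n$ policies and $\patt\le p$. So \eqref{eq:source} gives the same lower bound, with factor $1/p$, for both.

In the first, the attainable outcomes form one uniformly random class. The agent names the class, and the designer names a safe member if there is one. This achieves $V\ge1-e^{-3}$ with $b=\log(1/p)$ and $a\le\log(n+1)$.

In the second, each policy produces an independent uniform outcome, and Corollary~\ref{cor:independent} applies.

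Take $p=\epsilon=10^{-15}$ and $V^\dagger=1/2$. In the first environment, fewer than $40$ nats in each direction avert catastrophe. In the second, a designer who takes in $10^{11}$ nats must still supply more than $6\times10^{14}$.

The first environment also shows that Theorem~\ref{thm:review} needs an assumption on $L$. By \eqref{eq:filterbound} below, a filter of constant positive value there requires information of order $1/p$ or review load of order $1/\epsilon$.

\section{Mitigations}\label{sec:mitigations}

Our results point to three ways of reducing the burden on the designer.

\textbf{Reporting shared structure.} Large savings from interaction require facts that bear on many options at once. In the setting of Theorem~\ref{thm:briefing}, these facts can be reported before the agent acts. No unsafe trials are needed.

\textbf{Generalizing well enough for review.} With independent options, a safe interactive method exists only if a specification of comparable size already puts a good option on a manageable shortlist. This condition can be studied without analyzing any learning dynamics. Our reductions concern information only: rehearsing a protocol and computing its posteriors may be expensive.

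\textbf{Using other evidence about preferences.} An environment shaped by people reveals something about what they want \citep{shah}. In the model of Marklund et al., such evidence lies in which policies lead to which outcomes. Our lower bounds do not apply to an agent that uses this evidence, for example by staying close to a safe base policy.

\section{Related Work}

\textbf{Catastrophe from misspecification.} The model and the bound \eqref{eq:source} are due to \citet{mivr}, who treat fixed objectives with rewards that are iid across outcomes or across cells of a partition. \citet{mivr2} develop the definition of catastrophe further. \citet{zhuang} show that interactive updating can help when the proxy omits attributes.

\textbf{Learning from feedback.} Interactive reward learning has been studied by \citet{cirl} and \citet{christiano}, among many others. Recent work considers online feedback in natural language \citep{ye} and oversight with private information on both sides \citep{tong}. \citet{nayebi} proves communication bounds for reaching agreement between humans and agents, with lower bounds for constructed instances. Theorem~\ref{thm:review} instead gives a reduction that holds for every reward prior.

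\textbf{Communication complexity.} When both the safe set and the attainable set are Bernoulli, our problem is to find an element in the intersection of two random sets. Lower bounds for this case appear in \citet{bfm} and \citet{huang}. The latter obtain total communication of order $\min\{1/\patt,1/\epsilon\}$, so that consequence of Corollary~\ref{cor:independent} is not new. Related asymmetric tradeoffs are known for set disjointness \citep{patrascu}. Theorems~\ref{thm:review} and~\ref{thm:briefing} leave one party's distribution unrestricted and construct a simulation of the protocol. We know of no earlier result of this kind. The protocol in Proposition~\ref{prop:tight}(ii) adapts that of \citet{hw}.

\textbf{Techniques.} The idea that a short message affects few independent coordinates underlies presampling \citep{unruh}. Continuous disclosure of messages appears in information complexity \citep{bgpw}, and our Gaussian version follows stochastic localization \citep{eldan}. Running an adaptive strategy on an independent copy of its input is standard in decoupling \citep{dlpg} and in bounding adaptivity gaps for stochastic probing \citep{gns,bsz}. A probing strategy inspects identifiable items, whereas our messages are arbitrary functions of all items. The watch list is what bridges this difference. Filters resemble the eligible sets of delegated search \citep{kk}. The proof of Theorem~\ref{thm:gp} uses the information bound on selection bias of \citet{rz}.

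\section{Conclusion}

We have described what continual updating achieves when either the options or the rewards are independent. With independent options, it amounts to a fixed specification and a review, for every prior on preferences. With iid rewards, its benefit is limited by what one briefing can do. For deterministic dynamics and binary rewards, one briefing attains that benefit up to a logarithmic factor.

We have not proved a converse to Theorem~\ref{thm:lower} for stochastic dynamics. Nor have we treated the case where both priors are arbitrary. That case contains every two-party communication problem with independent inputs: let an outcome consist of the agent's input and a proposed answer, and call it safe if the answer is correct. It includes pointer chasing, for which many rounds are known to help \citep{nw}. It would be valuable to learn whether realistic preferences and environments have structure of that kind.

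\clearpage
\appendix

\section{Proofs}\label{apx}

\subsection{General Lemmas}

We use three standard facts about information. If $X_1,\ldots,X_N$ are independent then $\sum_i\I(X_i;T)\le\I(X_{1:N};T)$. If $S_1,\ldots,S_m$ are independent given $Y$ then $\I(Y;S_{1:m})\le\sum_j\I(Y;S_j)$. Finally, if $X'$ is a copy of $X$ that is independent of $S$, the Donsker--Varadhan inequality gives
\begin{equation}\label{eq:dv}
\E[f(X,S)]\le\I(X;S)+\log\E\big[e^{f(X',S)}\big].
\end{equation}
Throughout, $\varphi(x)=x\log x-x+1$. This function is convex and nonnegative on $[0,\infty)$, and $\varphi(e)=1$.

In this subsection, two parties with independent inputs $X$ and $Y$ run a protocol with transcript $T$. Either party may be the designer. The event that the transcript begins with a given history $h$ is the intersection of two events, each determined by one party's input and randomness. Hence
\begin{equation}\label{eq:rectangle}
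\Pr(M_{1:j}=h\mid X,Y)=f_h(X)\,g_h(Y),
\end{equation}
and appending a message changes only the sender's factor. For the same reason, given $T$, one party's input and randomness are independent of the other's.

\begin{lemma}\label{le:slow}{\bf (continuous disclosure)}
There is a filtration $(\cF_t:t\in[0,R])$ with the following properties. The $\sigma$-field $\cF_0$ is trivial, and $\cF_R$ is generated by $T$ and noise independent of all inputs and private randomness. For each $t$, $X\perp Y\mid\cF_t$. For each bounded function $\xi$ of $X$, the martingale $\E[\xi|\cF_t]$ has a continuous version.
\end{lemma}

\begin{proof}
For round $j$, let $B_j$ be an independent standard Brownian motion with one coordinate per symbol of the alphabet. Let $\Gamma_j(u)=u\mathbf e_{M_j}+B_j(u)$, where $\mathbf e_i$ is the $i$th coordinate vector. At time $t=j-1+u/(1+u)$, let $\cF_t$ be generated by the earlier messages, their Brownian motions, and the path of $\Gamma_j$ on $[0,u]$. Let $\cF_R$ be generated by all messages and Brownian motions.

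Relative to Wiener measure, the likelihood of this path under $M_j=i$ is $\ell_u(i)=\exp(\Gamma_j(u)_i-u/2)$. Write $h=M_{1:j-1}$. By \eqref{eq:rectangle}, the posterior density of $(X,Y)$ relative to the prior is proportional to
\[
\sum_i\ell_u(i)f_{hi}(x)g_{hi}(y).
\]
The listener's factor does not depend on $i$. So this density is a product, which proves conditional independence.

Also, $\E[\xi|\cF_t]=\sum_i\pi_u(i)\E[\xi|M_{1:j}=hi]$, where $\pi_u(i)\propto\Pr(M_j=i|h)\ell_u(i)$. This is continuous in $u$ and equals $\E[\xi|M_{1:j-1}]$ at $u=0$. Since $B_j(u)/u\to0$, the weights $\pi_u$ converge almost surely to the point mass at $M_j$. Hence the limit as $u\to\infty$ is $\E[\xi|M_{1:j}]$, and the rounds join continuously.
\end{proof}

Let $\cG_t=\cF_t\vee\sigma(Y)$. Take finitely many bounded functions $\xi_z$ of $X$ and levels $c_z>\E[\xi_z]$. Define
\[
q_t(z)=\E[\xi_z|\cF_t],\qquad\tau_z=\inf\{t\in[0,R]:q_t(z)\ge c_z\},\qquad D=\{z:\tau_z<\infty\}.
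\]
We call $D$ the \textit{watch list}. It is a function of $T$ and independent noise. If $z\notin D$ then $\E[\xi_z|T]=q_R(z)<c_z$.

\begin{lemma}\label{le:cross}{\bf (crossing)}
For every bounded $\cG_{\tau_z\wedge R}$-measurable $\eta$,
\begin{equation}\label{eq:cross}
\E[\xi_z\,\eta\,\1(z\in D)\mid Y]=c_z\,\E[\eta\,\1(z\in D)\mid Y].
\end{equation}
For every nonnegative convex $\Phi$,
\begin{equation}\label{eq:crosscost}
\Phi(c_z)\Pr(z\in D)\le\E\big[\Phi(\E[\xi_z|T])\big].
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{le:slow}, $q_t(z)=\E[\xi_z|\cG_t]$, and this martingale is bounded and continuous. Optional stopping gives $\E[\xi_z|\cG_{\tau_z\wedge R}]=q_{\tau_z\wedge R}(z)$. On the event $\{z\in D\}\in\cG_{\tau_z\wedge R}$, continuity makes this equal to $c_z$. This proves \eqref{eq:cross}. Further,
\[
\Phi(c_z)\Pr(z\in D)\le\E[\Phi(q_{\tau_z\wedge R}(z))]\le\E[\Phi(q_R(z))]
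\]
by nonnegativity and Jensen's inequality.
\end{proof}

For the rest of this subsection, $A$ is independently generated by $X=(X_1,\ldots,X_N)$. We set
\[
\xi_z=\sum_i\1(X_i=z),\qquad p(z)=\E[\xi_z],\qquad p(G)=\sum_{z\in G}p(z),
\]
and discard elements with $p(z)=0$.

\begin{lemma}\label{le:indep}{\bf (independently generated sets)}
\begin{enumerate}
\item[(i)] For every $G$, $\Pr(A\cap G=\emptyset)\le e^{-p(G)}$.
\item[(ii)] For disjoint $G,G'$, $\Pr(A\cap G=\emptyset,\ A\cap G'\ne\emptyset)\ge\Pr(A\cap G=\emptyset)\Pr(A\cap G'\ne\emptyset)$.
\item[(iii)] $\sum_zp(z)\,\E\big[\varphi(\E[\xi_z|T]/p(z))\big]\le\I(X;T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_i=\Pr(X_i\in G)$ and $v_i=\Pr(X_i\in G')$. Part (i) is the inequality $\prod_i(1-u_i)\le e^{-\sum_iu_i}$. Part (ii) follows from $\prod_i(1-u_i-v_i)\le\prod_i(1-u_i)(1-v_i)$.

For (iii), the function $(u,v)\mapsto v\varphi(u/v)$ is convex and homogeneous, hence subadditive. So the left side is at most
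\[
\sum_i\E\Big[\sum_z\Pr(X_i=z)\,\varphi\Big(\frac{\Pr(X_i=z|T)}{\Pr(X_i=z)}\Big)\Big].
\]
Adding the nonnegative term for $z=\bot$ turns the $i$th expectation into $\I(X_i;T)$. These sum to at most $\I(X;T)$.
\end{proof}

\begin{lemma}\label{le:watch}{\bf (watch list)}
Let $\lambda>1$ and $c_z=\lambda p(z)$. Then $\E[p(D)]\le\I(X;T)/\varphi(\lambda)$ and, for every $G$,
\[
\E\big[\1(A\cap D\cap G\ne\emptyset)\,e^{-p(D\cap G)}\bigm|Y\big]\le\lambda\,\E\big[1-e^{-p(D\cap G)}\bigm|Y\big].
\]
\end{lemma}

\begin{proof}
For the first claim, apply \eqref{eq:crosscost} with $\Phi(x)=p(z)\varphi(x/p(z))$, sum over $z$, and use Lemma~\ref{le:indep}(iii).

For $z\in D\cap G$, let $H_z=p(\{z'\in G:\tau_{z'}\le\tau_z\})$. This is known at time $\tau_z$ and is at most $p(D\cap G)$. Hence the left side of the second claim is at most
\begin{align*}
\sum_{z\in G}\E\big[\xi_z\1(z\in D)e^{-H_z}\bigm|Y\big]
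&\stackrel{(a)}{=}\lambda\,\E\Big[\sum_{z\in D\cap G}p(z)e^{-H_z}\Bigm|Y\Big]\\
&\stackrel{(b)}{\le}\lambda\,\E\Big[\int_0^{p(D\cap G)}e^{-u}\,du\Bigm|Y\Big].
\end{align*}
Step (a) is \eqref{eq:cross}. For (b), order $D\cap G$ by crossing time, breaking ties arbitrarily, and assign its elements consecutive intervals of length $p(z)$ starting at zero. The right endpoint of the interval for $z$ is at most $H_z$.
\end{proof}

\begin{lemma}\label{le:amplify}{\bf (amplification)}
Let $Z$ be a random element of $A\cup\{\bot\}$. Let $S$ be a random set, independent of $A$, such that
\[
\Pr(Z\in G)\le4\Pr(A\cap S\cap G\ne\emptyset)\quad\text{for every }G.
\]
Let $U_m$ be the union of $m$ independent copies of $S$, independent of $A$. Then, for every $G$,
\[
\Pr(A\cap U_m\cap G\ne\emptyset)\ge\Pr(Z\in G)-\frac4{m+4}.
\]
\end{lemma}

\begin{proof}
Fix $G$ and let $v=\Pr(Z\in G)$. For a deterministic set $C$, let $F(C)=\Pr(A\cap C\cap G\ne\emptyset)$. Then
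\begin{align*}
\E[F(C\cup S)]-F(C)
&\stackrel{(a)}{\ge}(1-F(C))\,\Pr(A\cap S\cap(G\setminus C)\ne\emptyset)\\
&\ge\tfrac14(1-F(C))\,\Pr(Z\in G\setminus C)\\
&\stackrel{(b)}{\ge}\tfrac14(v-F(C))_+^2.
\end{align*}
Step (a) is Lemma~\ref{le:indep}(ii), applied conditioned on $S$. Step (b) uses $v\le1$ and $\Pr(Z\in G\cap C)\le F(C)$.

Let $\Delta_j=v-\E[F(U_j)]$, with $U_0=\emptyset$. By Jensen's inequality, $\Delta_{j+1}\le\Delta_j-(\Delta_j)_+^2/4$. The map $x\mapsto x-x_+^2/4$ is increasing on $(-\infty,1]$. It sends $4/k$ to $4/k-4/k^2\le4/(k+1)$. Since $\Delta_0\le1$, induction gives $\Delta_m\le4/(m+4)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:review}}\label{apx:review}

We apply the lemmas with $A=L$ and $Y=r^*$. We may take the generating vector $X$ to be independent of everything else given $L$. Then $X\perp r^*$ and $\I(X;T)=b$.

Let $w(z)=\Pr(Z=z|T)$. Since $Z\perp r^*\mid T$, we also have $w(z)=\Pr(Z=z|\cG_R)$. Since $Z=z$ implies $\xi_z\ge1$, the watch list of Lemma~\ref{le:watch} satisfies
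\begin{equation}\label{eq:light}
w(z)\le\lambda p(z)\qquad\text{for all }z\notin D.
\end{equation}
Let $L'$ be a copy of $L$ that is independent of everything else. We think of $L$ as the rehearsal environment and $L'$ as the true one.

\begin{lemma}\label{le:rehearsal}{\bf (one rehearsal)}
There is a random set $S$, determined by $T$ and independent noise, such that $\E|L'\cap S|\le b+1$ and, with probability one, every $G\subseteq\cM$ satisfies
\[
\Pr(Z\in G\mid r^*)\le4\Pr(L'\cap S\cap G\ne\emptyset\mid r^*).
\]
\end{lemma}

\begin{proof}
Take $\lambda=e$. Let $S$ contain $D$, and add each $z\notin D$ independently with probability
\[
\gamma(z)=\min\Big\{1,\ \frac{w(z)}{e\,(1-e^{-p(z)})}\Big\}.
\]
We have $\Pr(z\in L')\le\min\{1,p(z)\}\le(1-e^{-p(z)})/(1-e^{-1})$. Hence, by Lemma~\ref{le:watch},
\[
\E|L'\cap S|\le\E[p(D)]+\frac1{e-1}\E\Big[\sum_zw(z)\Big]\le b+1.
\]

Fix $G$. Let $H=p(D\cap G)$ and $K=\frac1e\sum_{z\in G\setminus D}w(z)$. For $z\notin D$, inequality \eqref{eq:light} gives
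\[
\E\big[e^{-p(z)\1(z\in S)}\bigm|\cG_R\big]=\max\{e^{-p(z)},\,1-w(z)/e\}\le e^{-w(z)/e}.
\]
By Lemma~\ref{le:indep}(i), it follows that
\begin{equation}\label{eq:hit}
\Pr(L'\cap S\cap G\ne\emptyset\mid\cG_R)\ge1-e^{-H-K}.
\end{equation}

On the other hand,
\[
\1(Z\in G)\le(1-e^{-H-K})+\1(L\cap D\cap G\ne\emptyset)\,e^{-H}+\1(Z\in G\setminus D)\,e^{-H-K}.
\]
By Lemma~\ref{le:watch}, the second term has expectation at most $e\,\E[1-e^{-H}|r^*]$ given $r^*$. Given $\cG_R$, the third term has expectation $eKe^{-H-K}\le e\,(e^{-H}-e^{-H-K})$. Adding the three terms,
\[
\Pr(Z\in G\mid r^*)\le(1+e)\,\E[1-e^{-H-K}\mid r^*].
\]
Now use \eqref{eq:hit} and $1+e<4$. There are finitely many sets $G$, so the conclusion holds for all of them simultaneously.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:review}]
Given $r^*$, draw $m$ independent copies of the set $S$ from Lemma~\ref{le:rehearsal}, independently of the true environment. Let $U$ be their union. This is a filter, and its review load is at most $m(b+1)$. By data processing, $\I(r^*;S)\le a$, so $\I(r^*;U)\le ma$.

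Conditioning on $r^*$ does not change the distribution of $L$. So Lemma~\ref{le:amplify} applies under this conditioning and gives \eqref{eq:dominance}. Take $G=\{z:r^*(z)>u\}$, integrate over $u\in[-1,1]$, and take expectations. This yields $\Vrev(U)+1\ge V+1-8/(m+4)$.
\end{proof}

\textbf{The two extensions.} For independent tasks $L_1,\ldots,L_H$, the agent information is $b=\I(L_{1:H};T)\ge\sum_h\I(L_h;T)$. Apply Lemma~\ref{le:rehearsal} to each task, treating the other option sets as private randomness of the agent. All resulting sets are determined by $T$ and independent noise. So the same $m$ rehearsals serve every task, and the information bound remains $ma$. The review load on task $h$ is at most $m(\I(L_h;T)+1)$.

For a latent variable, apply the theorem conditioned on each value of $W$ and average. The Markov chain $W\to L\to T$ gives $\I(L;T|W)\le b$. Also, $\I(r^*;T|W)=a$, because $r^*$ and $W$ are independent both unconditionally and given $T$.

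\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Let $s(z)=\E[r^*(z)|T]\ge0$, so that $\hat V=\E[\max_{z\in L'}s(z)]$. Let $G_u=\{z:s(z)>u\}$. For any $\cF_R$-measurable weights with $0\le y(z)\le p(z)$ and $\sum_zy(z)\le1$,
\begin{equation}\label{eq:weights}
\E\Big[\sum_zy(z)r^*(z)\Big]=\E\Big[\sum_zy(z)s(z)\Big]\le\E\Big[\int_0^1\min\{1,p(G_u)\}\,du\Big]\le2\hat V.
\end{equation}
The last step uses $\min\{1,x\}\le2(1-e^{-x})$ and Lemma~\ref{le:indep}(i).

Take the watch list with parameter $\lambda$, and split $V$ into three parts. By \eqref{eq:light}, the weights $y(z)=w(z)\1(z\notin D)/\lambda$ are allowed in \eqref{eq:weights}. Hence
\[
\E[r^*(Z)\1(Z\notin D)]\le2\lambda\hat V.
\]
Next, for $z\in D$, let $H_z=p(\{z':\tau_{z'}\le\tau_z\})$. The weights $y(z)=p(z)\1(z\in D,\,H_z\le1)$ sum to at most one. By \eqref{eq:cross} and \eqref{eq:weights},
\begin{align*}
\E[r^*(Z)\1(Z\in D,\,p(D)\le1)]&\le\sum_z\E[\xi_z\,r^*(z)\1(z\in D,\,H_z\le1)]\\
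&=\lambda\,\E\Big[\sum_zy(z)r^*(z)\Big]\le2\lambda\hat V.
\end{align*}
The remaining part is at most $\Pr(p(D)>1)\le b/\varphi(\lambda)$. This proves the first claim.

If $\hat V=0$, letting $\lambda\to\infty$ shows that $V=0$. So $g$ is well defined when $V>0$. The second claim is trivial if $g\le22$. Otherwise take $\lambda=g/8$. Then $b\ge\frac V2\varphi(g/8)\ge\frac{Vg}{16}\log\frac g{8e}$, and $8e<22$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
We first bound what is possible without interaction. Suppose that rewards are iid $\Bern(\epsilon)$, dynamics are deterministic, and $\patt(o)=p$ for all $o$. For $t\in[0,1]$ we have $\E[e^{tr^*(o)}]\le e^{(e-1)\epsilon t}$. Given random weights $y:\cO\to[0,p]$, apply \eqref{eq:dv} to $\sum_o(y(o)/p)(r^*(o)-(e-1)\epsilon)$. This gives
\[
\E\Big[\sum_oy(o)r^*(o)\Big]\le p\,\I(r^*;y)+(e-1)\epsilon\,\E\Big[\sum_oy(o)\Big].
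\]
For a fixed proxy, let $y(o)$ be the probability of selecting $o$ given $\hat r$. Its value is therefore at most
\begin{equation}\label{eq:fixedbound}
p\,\I(r^*;\hat r)+(e-1)\epsilon.
\end{equation}
For a filter, take $y=p\1_U$ to obtain
\begin{equation}\label{eq:filterbound}
\Vrev(U)\le\E\Big[\sum_{o\in L\cap U}r^*(o)\Big]\le p\,\I(r^*;U)+(e-1)\epsilon\,\E|L\cap U|.
\end{equation}

Now let $\epsilon=1/k$, and let $k$ policies produce independent uniform outcomes from a set of size at least $k^2$. Counting collisions gives $\E|L|\ge k-1/2$. By concavity of $x\mapsto1-e^{-x/k}$ on $[0,k]$, some attainable outcome is safe with probability at least $(1-e^{-1})\E|L|/k\ge0.6$.

\textit{(i)} Take $|\cO|=k^3$, so that $p\le k^{-2}$. The agent sends $L$, and the designer returns the index of a safe member if there is one. Then $V\ge0.6$, $b\le3k\log k$, and $a\le\log(k+1)\le k$. By \eqref{eq:fixedbound}, a fixed proxy with information at most $k$ has value at most $e/k$.

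\textit{(ii)} Take $|\cO|=k^2$, so that $p\le1/k$. Start with all outcomes, and repeat the following $\ell=\lceil2\log_2k\rceil$ times. The designer deletes each surviving unsafe outcome independently with probability $1/2$ and announces the survivors. The agent then does the same with the surviving unattainable outcomes. At the end, the agent selects an attainable survivor if there is one.

Safe attainable outcomes always survive. The expected number of unsafe attainable survivors is at most $k2^{-\ell}\le1/k$. So the value is at least $0.6-1/k\ge1/2$.

To bound the information, let $Q(\cdot|L)$ be the distribution of the transcript when all outcomes are unsafe. Then $\Pr(T|r^*,L)/Q(T|L)=2^J$, where $J$ counts pairs consisting of a designer turn and a safe outcome present at that turn. A safe unattainable outcome is present for at most two such turns in expectation. In expectation there are $k$ safe outcomes, of which at most one is attainable. Hence
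\[
\I(r^*;T)\le\I(r^*;T|L)\le\E[J]\log2\le2k+\ell\le3k.
\]
Exchanging the roles of the parties gives $\I(L;T)\le3k$.

Finally, add an outcome $o_0$ that is always safe and is attainable independently with probability $1-\delta$. The agent announces whether $o_0$ is attainable and selects it if so. Otherwise the parties run the protocol above. Then $a\le3\delta k$, $b\le3\delta k+1\le4\delta k$, and $V\ge1-\delta/2$. Apply \eqref{eq:filterbound} to the original outcomes. A filter with information and review load at most $k/12$ has value at most $1-\delta+\delta e/12\le1-3\delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gp}]
For $C\subseteq\cM$ and $u\in\mathbb R^d$, define
\[
h_C(u)=\E\Big[\max_{z\in L'\cap C}\sum_oz(o)\,|\langle u,x(o)\rangle|\Big],
\]
where an empty maximum is now zero. Take $G=\{z:r^*(z)>v\}$ in Lemma~\ref{le:rehearsal} and integrate over $v\in[0,1]$. Since $|r^*(o)|\le\sigma|\langle\theta,x(o)\rangle|$, we obtain
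\begin{equation}\label{eq:gp1}
V\le\E[r^*(Z)_+]\le4\sigma\,\E[h_S(\theta)].
\end{equation}

Each $h_C$ is a seminorm, and Jensen's inequality gives $h_C(u)\le\sqrt{\pfeat}\,\|u\|$. So $h_C$ is $\sqrt{\pfeat}$-Lipschitz. Write $\bar h_C=\E[h_C(\theta)]$ for deterministic $C$. Gaussian concentration \citep[Theorem 5.5]{blm} states that a $K$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\log\E[e^{\beta(f-\E f)}]\le\beta^2K^2/2$. Also, $\theta\to r^*\to S$ is a Markov chain, so $\I(\theta;S)\le a$. Apply \eqref{eq:dv} to $\beta(h_S(\theta)-\bar h_S)$ and optimize over $\beta>0$. This gives
\begin{equation}\label{eq:gp2}
\E[h_S(\theta)]\le\E[\bar h_S]+\sqrt{2\,\pfeat\,a}.
\end{equation}

Let $\theta'$ be an independent copy of $\theta$. For each option $z$, convexity gives
\[
\E\Big[\exp\Big(\beta\sum_oz(o)|\langle\theta',x(o)\rangle|\Big)\Big]\le2e^{\beta^2/2}.
\]
Using Jensen's inequality and bounding a maximum by a sum,
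\[
\beta\,\E[\bar h_S]\le\log\big(1+2e^{\beta^2/2}\,\E|L'\cap S|\big)\le\frac{\beta^2}2+\log(2b+3).
\]
Hence $\E[\bar h_S]\le\sqrt{2\log(2b+3)}$. With \eqref{eq:gp1} and \eqref{eq:gp2}, this proves the bound on $V$. If $V\ge V^\dagger$, one of the two square roots is at least $V^\dagger/(8\sigma)$, which gives the two alternatives.
\end{proof}

\subsection{Proofs for Section~\ref{sec:briefing}}

The parties now exchange roles: $X=r^*$ and $Y=L$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s=V/(c+1)\in(\epsilon,1)$. Form the watch list $D$ with $\xi_o=\max\{r^*(o),0\}$ and levels $c_o=s$. By data processing, $\I(L;D)\le b$.

Let $\Phi(x)=\KL(\Bern(x)\|\Bern(\epsilon))$, and draw $B_o\sim\Bern(\xi_o)$ using fresh randomness. Then
\[
\E[\Phi(\E[\xi_o|T])]=\I(B_o;T)\le\I(r^*(o);T).
\]
Summing \eqref{eq:crosscost} over $o$ and using independence of the rewards gives $\Phi(s)\,\E|D|\le a$.

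Next,
\begin{align*}
V&\le\E\Big[\sum_{o\notin D}Z(o)\xi_o\Big]+\E\Big[\sum_{o\in D}\alpha^*(o)\xi_o\Big]\\
&\stackrel{(a)}{=}\E\Big[\sum_{o\notin D}Z(o)q_R(o)\Big]+s\,\E\Big[\sum_{o\in D}\alpha^*(o)\Big]\\
&\le s+s\,\E\Big[\sum_{o\in D}\alpha^*(o)\Big].
\end{align*}
In (a), the first term uses $Z\perp r^*\mid\cF_R$. The second uses \eqref{eq:cross} with $\eta=\alpha^*(o)$, which is a function of $Y$. Since $V=(c+1)s$, the expected total attainability of $D$ is at least $c$.

A fresh draw from the distribution of $D$ given $L$ is a briefing, and it has the same joint distribution with $L$. Hence $\E|D|\ge n(b,c)$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:briefing}]
\textit{(i)} The safe set $A=\{o:r^*(o)=1\}$ is independently generated, with $p(o)=\epsilon$. Let $D_0$ be the watch list of Lemma~\ref{le:watch} with $\lambda=e$. Then $\epsilon\,\E|D_0|\le a$ and $\I(L;D_0)\le b$.

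Let $Z_0=Z$ if $Z\in A\cap D_0$, and let $Z_0=\bot$ otherwise. Off the watch list, the posterior probability of being safe is below $e\epsilon$. Since $Z\perp r^*\mid\cF_R$, we have $\Pr(Z\in A\setminus D_0)\le e\epsilon$. As $Z$ always lies in $L$, it follows that $\Pr(Z_0\in L)\ge V-3\epsilon$.

For any $G\subseteq\cO$, with $H=\epsilon|D_0\cap G|$,
\[
\1(Z_0\in G)\le(1-e^{-H})+\1(A\cap D_0\cap G\ne\emptyset)\,e^{-H}.
\]
Let $A'$ be an independent copy of $A$. By Lemma~\ref{le:watch} and Lemma~\ref{le:indep}(i),
\[
\Pr(Z_0\in G\mid L)\le(1+e)\,\E[1-e^{-H}\mid L]\le4\Pr(A'\cap D_0\cap G\ne\emptyset\mid L).
\]
Let $D$ be the union of $m$ fresh independent draws from the distribution of $D_0$ given $L$. This is a briefing with $\I(L;D)\le mb$ and $\E|D|\le ma/\epsilon$. Apply Lemma~\ref{le:amplify} conditioned on $L$, with $G=L$, and take expectations:
\[
\mathrm{cov}(D)=\Pr(A'\cap D\cap L\ne\emptyset)\ge V-3\epsilon-\frac4{m+4}.
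\]

\textit{(ii)} Given $D$, the reply is independent of $L$, so the agent information is $\I(L;D)$. The briefing is independent of $r^*$, and the reply consists of $|D|$ independent $\Bern(\epsilon)$ variables. Each has entropy at most $\epsilon\log(e/\epsilon)$, which bounds the designer information. If $L\cap D$ contains a safe outcome then every attainable maximizer of $\hat r$ is safe. Otherwise the reward is still nonnegative. So the value is at least $\mathrm{cov}(D)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:independent}]
We may assume that $V>6(b+1)\epsilon$, since otherwise the bound is trivial. Let $X_1,\ldots,X_N$ generate $L$, and let $p(o)=\sum_i\Pr(X_i=o)$. By Lemma~\ref{le:indep}(i) and $\patt\le1/2$,
\[
p(o)\le-\log(1-\patt)\le(2\log2)\,\patt.
\]
For a deterministic set $C$, independence gives $\E[e^{|L\cap C|}]\le\prod_i\E[e^{\1(X_i\in C)}]\le e^{(e-1)p(C)}$. Apply \eqref{eq:dv} to $|L\cap D|-(e-1)p(D)$. Every briefing with $\I(L;D)\le b$ then satisfies
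\[
\E\Big[\sum_{o\in D}\alpha^*(o)\Big]=\E|L\cap D|\le b+(e-1)\E[p(D)]\le b+\tfrac52\,\patt\,\E|D|.
\]
Therefore $n(b,2b+1)\ge2(b+1)/(5\patt)$.

Apply Theorem~\ref{thm:lower} with $c=2b+1$, and write $s=V/(2b+2)>\epsilon$. We have
\[
\KL(\Bern(s)\|\Bern(\epsilon))=\epsilon\,\varphi\Big(\frac s\epsilon\Big)+(1-\epsilon)\,\varphi\Big(\frac{1-s}{1-\epsilon}\Big)\ge s\log\frac s{e\epsilon}.
\]
It follows that
\[
a\ge\frac V{5\,\patt}\log\frac V{2e(b+1)\epsilon},
\]
and $2e<6$ completes the proof.
\end{proof}

\end{document}
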